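# Snapshot dictionaries for model reduction: a square-root law for the greedy algorithm and sharp comparisons with the dictionary-based width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dictionary-based width was introduced in [Balabanov and Nouy, Part II] to explain the advantage of dictionaries for solutions that are superpositions of several components. That width allows arbitrary dictionary vectors, whereas the associated greedy algorithm stores snapshots. We determine the cost of this restriction. For components with covering numbers $M_1,\dots,M_l$, a partition uses $\prod_i M_i$ cells and a free dictionary uses $\sum_i M_i$ vectors. We show that the greedy algorithm needs $(\prod_i M_i)^{1/2}+\max_i M_i$ snapshots, up to logarithms. The square root cannot be improved, even for linear transport. For general manifolds, matching an $r$-term approximation from $K$ free vectors with $R$ terms requires $K(K/R)^{r-2}$ snapshots, and for fixed $r$ this number suffices up to logarithms. Finally, snapshot dictionaries of any polynomial size may improve on the reduced basis method by at most half an order, and by nothing when the free dictionary has size $r^2$.

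## 1 Introduction

Let $u(\mu)$ be the solution of a parameter-dependent equation

$$A(\mu)u(\mu)=b(\mu),\qquad \mu\in\mathcal P, \tag{1}$$

and let $\mathcal M=\{u(\mu):\mu\in\mathcal P\}$ be the solution manifold. The reduced basis (RB) method approximates $\mathcal M$ by one subspace spanned by a few solutions, called snapshots. It is slow when the Kolmogorov widths $d_r(\mathcal M)$ decay slowly, as in transport problems. One remedy is $hp$-refinement [9], which uses a library of local subspaces; see [6, 20] for the approximation theory of libraries. Another is to store a dictionary offline and to select a few of its vectors online for each $\mu$ [2, 13, 18].

Balabanov and Nouy [2] measured the potential of the second approach by the dictionary-based width. They proved that for a superposition of components the sizes of dictionaries add, while those of libraries may multiply. The dictionary in their proof is built from the separate components. Their greedy algorithm, however, has no access to the components and stores snapshots of the sum. This raises the question studied here: *how much of the dictionary-based width can be attained by snapshots?*

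For linear approximation, snapshots cost little. The best space spanned by $r$ snapshots has error at most $(r+1)d_r(\mathcal M)$ [4]. With $2r$ snapshots the factor drops to $C\sqrt r$ [17, Theorem 2.6], and greedy selection preserves algebraic and exponential rates [4, 8]. For dictionaries, the bound from [4] can be applied to each of the $\binom Kr$ subspaces, at the price of $r\binom Kr$ snapshots. We know of no better comparison, of no lower bound, and of no convergence rate for the greedy algorithm of [2]. Sparse approximation of a set by its own points is studied in [5], but for convex combinations and with another subset of the points as the benchmark.

### 1.1 Contributions and outline

We first show that the greedy algorithm nearly matches every library. On superpositions it does better: it needs only the square root of the number of cells of a product partition, without knowing the components. For $l\ge3$ moving fronts this gives the following worst-case errors. They are sharp up to logarithms when the number of online terms is a sufficiently large multiple of $\ln N$.

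| Reduced model of size $N$ | Error |
|---|---|
| Best library of subspaces | $N^{-1/(2l)}$ |
| Greedy, or best, snapshot dictionary | $N^{-1/l}$ |
| Best free dictionary | $N^{-1/2}$ |

The lower bound in the second row already holds for uniform random training sets, the kind used in the experiments of [2].

We then turn to arbitrary manifolds. We find the number of snapshots required to match a given dictionary-based width. We also show that, for the polynomial dictionary sizes considered in [2], snapshots do not inherit the decay of this width.

The proofs connect snapshot selection to short linear dependencies among sparse vectors. For two components, the argument is that of greedy graph spanners [1]. The combinatorial tools are adapted from [10, 11, 12, 16, 19], and the lower bounds use ideas from compressed sensing [3, 14]. We prove the versions that we need.

Section 2 fixes the notation. Section 3 analyses the greedy algorithm, and Section 4 treats best snapshot dictionaries. Auxiliary lemmas are in Appendix A and the remaining proofs are in Appendix B.

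## 2 Preliminaries

Let $U$ be a Hilbert space over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\mathcal M\subset U$ be compact. A vector is $r$-sparse if it has at most $r$ nonzero entries.

### 2.1 Widths

For a finite set $\mathcal D\subset U$, let $\operatorname{dist}_r(u,\mathcal D)$ be the distance from $u$ to the set of linear combinations of at most $r$ vectors of $\mathcal D$. The dictionary-based width of [2] and its restriction to snapshots are

$$\sigma_r(\mathcal M;K)=\inf_{\substack{\mathcal D\subset U\\ \#\mathcal D\le K}}\ \sup_{u\in\mathcal M}\operatorname{dist}_r(u,\mathcal D),\qquad \bar\sigma_R(\mathcal M;N)=\inf_{\substack{\mathcal D\subset\mathcal M\\ \#\mathcal D\le N}}\ \sup_{u\in\mathcal M}\operatorname{dist}_R(u,\mathcal D).$$

The library width $d_r(\mathcal M;M)$ of [20] is the infimum of the worst-case distance from $\mathcal M$ to a union of $M$ subspaces of dimension at most $r$. It is a lower bound for the error of $hp$-refinement with $M$ subdomains. Note that $d_K(\mathcal M)\le\sigma_r(\mathcal M;K)$.

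### 2.2 Greedy dictionary generation

Fix a number of terms $R$ and $\gamma\in(0,1]$. The weak greedy algorithm starts from $\mathcal D_0=\emptyset$ and builds $\mathcal D_N=\{u_1,\dots,u_N\}\subset\mathcal M$ such that

$$\operatorname{dist}_R(u_{N+1},\mathcal D_N)\ge\gamma E_N,\qquad E_N:=\sup_{u\in\mathcal M}\operatorname{dist}_R(u,\mathcal D_N). \tag{2}$$

The errors $E_N$ are nonincreasing, and $\bar\sigma_R(\mathcal M;N)\le E_N$.

**Remark 2.1.** Algorithm 3 of [2] satisfies (2) on the training snapshots whenever its error indicator is uniformly equivalent to $\operatorname{dist}_R(u(\mu),\mathcal D_N)$. For uniformly well-conditioned operators this follows from the assumptions of [2, Section 4.3], namely an accurate sketch and a quasi-optimal sparse solver with $\tau=0$. Our upper bounds for $E_N$ use (2). Our lower bounds hold for every online solver.

## 3 Convergence of the greedy algorithm

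In this section we compare (2) with libraries, prove the square-root law, and show its sharpness on a transport problem.

### 3.1 Comparison with libraries

The determinant argument of [8] can be applied to one subspace of a library at a time.

**Proposition 3.1.** *If $\mathcal M$ lies in the unit ball of $U$ and $R\ge r$, then*

$$E_{RM}\le\sqrt2\,\gamma^{-1}\,d_r(\mathcal M;M)^{1-r/(R+1)}.$$

*Proof.* See Appendix B.

With $R\ge r\ln(1/d_r(\mathcal M;M))$, the algorithm therefore matches the best library up to a constant factor. It does so without constructing a partition of $\mathcal P$.

### 3.2 Superposition of components

On a superposition the algorithm can also combine snapshots that are far from the target, because their unwanted components cancel.

**Proposition 3.2 (Square-root law).** *Let $X_1,\dots,X_l\subset U$ have cardinalities $M_1,\dots,M_l$, and let $\Pi=M_1\cdots M_l$. Assume that every element of $\mathcal M$ is within distance $\varepsilon$ of $X_1+\dots+X_l$. If, for an integer $t\ge1$,*

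$$R\ge4t\qquad\text{and}\qquad N\ge\max_iM_i+10\sqrt t\;\Pi^{\frac12+\frac1{2t}}, \tag{3}$$

*then $E_N\le4t\varepsilon/\gamma$.*

*Proof.* See Appendix B.

No orthogonality or conditioning of the components is assumed, and the constants do not depend on $l$. Taking $t$ of order $\ln\Pi$ gives a convergence rate.

**Corollary 3.3.** *Let $u(\mu)=\sum_{i=1}^lu^{(i)}(\mu)$. Assume that for all $\varepsilon\in(0,1]$ the set $\{u^{(i)}(\mu):\mu\in\mathcal P\}$ is covered by at most $a\varepsilon^{-p_i}$ balls of radius $\varepsilon$, where $a\ge1$ and $p_i>0$. Put*

$$p=\max\Big\{\max_ip_i,\ \frac12\sum_{i=1}^lp_i\Big\}.$$

*Then, for $N\ge2$ and $R\ge8\log_2N+4$,*

$$E_N\le C\gamma^{-1}N^{-1/p}(\ln N)^{1+1/(2p)},$$

*with $C$ independent of $N$, $R$ and $\gamma$.*

*Proof.* See Appendix B.

The same assumptions give $p=\sum_ip_i$ for a product partition and $p=\max_ip_i$ for the union of the dictionaries of the components. For two components, the greedy algorithm thus attains the rate of the latter.

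### 3.3 Multiple transport phenomena

Consider $l$ equations $\partial_tv_i+\mu_i\partial_xv_i=0$ on $(0,3)$, with zero initial value and unit inflow. Their solution at time $1$ is

$$u(\mu)=\big(\mathbf 1_{(0,\mu_1)},\dots,\mathbf 1_{(0,\mu_l)}\big)\in U=L^2(0,3)^l,\qquad\mu\in\mathcal P\subset[1,2]^l. \tag{4}$$

Below, $c_l$ and $C_l$ are positive constants depending only on $l$.

**Proposition 3.4.** *Consider (4) with $N\ge l\ge2$ and $\mathcal P$ compact.*

1. *We have $\sigma_l(\mathcal M;N)\le lN^{-1/2}$.*
2. *If $R\ge8\log_2N+4$, then $E_N\le C_l\gamma^{-1}N^{-1/l}\ln^2N$.*
3. *If $\mathcal P=[1,2]^l$, then $d_R(\mathcal M;M)\ge(24R)^{-1/2}M^{-1/(2l)}$ for all $R,M\ge1$.*

*Proof.* See Appendix B.

On the cube, the greedy algorithm therefore has at least twice the order of every $hp$-method with as many online terms. Part 3 with $M=1$ also shows that the order in part 1 is optimal. The next result shows that the gap between parts 1 and 2 is real.

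**Proposition 3.5.** *Consider (4) with $l\ge3$. Let $\mu^1,\dots,\mu^N$ be independent and uniform on $[1,2]^l$. With probability at least $11/12$, for all $1\le n\le N$ and all $n$-sparse $c\in\mathbb K^N$,*

$$\Big\|\sum_{j=1}^Nc_ju(\mu^j)\Big\|_U\ge\frac{(n/N)^{1/l}}{n\sqrt{40l}\,\ln(40N)}\,\|c\|_1. \tag{5}$$

*Proof.* See Appendix B.

On this event, the distance from each of the $N$ snapshots to the span of any $R$ others is at least

$$\frac{N^{-1/l}}{(R+1)\sqrt{40l}\,\ln(40N)}. \tag{6}$$

On such a training set, the greedy error stays at or above (6) until every snapshot has been stored. If $\mu^N$ is instead a test parameter, then (6) bounds the test error of every dictionary drawn from the other $N-1$ snapshots. For suitable parameter sets, a better training set does not help.

**Corollary 3.6.** *For every $l\ge3$ there is a compact $\mathcal P\subset[1,2]^l$ for which the manifold (4) satisfies*

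$$\bar\sigma_R(\mathcal M;N)\ge\frac{c_l\,N^{-1/l}}{R\ln^2N}\qquad\text{for all }R\ge1,\ N\ge2.$$

*Proof.* See Appendix B.

It follows that the exponent $1/2$ in (3) cannot be decreased by any rule for selecting snapshots.

**Remark 3.7.** On the full cube,

$$u(\mu)=\sum_{i=1}^lu(1,\dots,1,\mu_i,1,\dots,1)-(l-1)\,u(1,\dots,1).$$

Snapshots along $l$ edges of the cube thus give the order $N^{-1/2}$ with $l+1$ terms. In this case the loss in (6) is caused entirely by the random training set.

## 4 Best snapshot dictionaries

We now drop the assumption on covering numbers and compare $\bar\sigma_R$ directly with $\sigma_r$.

### 4.1 Required number of snapshots

The following is an analogue for dictionaries of the bound $(r+1)d_r(\mathcal M)$ from [4].

**Proposition 4.1.** *Let $r\ge2$, $t=\lfloor\log_2K\rfloor+1$ and $4r^2t\le R\le K$. Every compact $\mathcal M$ satisfies*

$$\bar\sigma_R(\mathcal M;N)\le(R+1)\,\sigma_r(\mathcal M;K)\qquad\text{if}\quad N\ge8rtK\Big(\frac{16r^2tK}{R}\Big)^{r-2}. \tag{7}$$

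*Proof.* See Appendix B.

For fixed $r$, the condition on $N$ is optimal up to logarithms, whatever factor replaces $R+1$.

**Proposition 4.2.** *Let $r\ge2$ and $1\le R\le K$. There is a finite set $\mathcal M\subset\mathbb K^K$ such that $\sigma_r(\mathcal M;K)=0$ and*

$$\bar\sigma_R(\mathcal M;N)>0\qquad\text{if}\quad N<\Big\lfloor\frac K{15}\Big(\frac KR\Big)^{r-2}\Big\rfloor.$$

*Proof.* See Appendix B.

With a logarithmic number of online terms, the worst-case number of snapshots is thus $K^{r-1}$, up to logarithms. This should be compared with $K^{r/2}$, which Proposition 3.2 gives when the coefficients belong to a fixed finite set. For $r\ge3$, variable amplitudes can destroy the square-root law.

### 4.2 Dictionaries of polynomial size

For online efficiency, [2] takes $K=\mathcal O(r^\nu)$ with a small $\nu$, such as $2$ or $3$. We allow the snapshot dictionary to have any polynomial size $R^\theta$. Write

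$$\kappa(\nu)=\max\{0,\tfrac12-\tfrac1\nu\}.$$

**Proposition 4.3.** *Let $\nu\ge1$, and let $\varphi:[1,\infty)\to(0,\infty)$ be nonincreasing with limit $0$. There is a compact $\mathcal M\subset\ell_2$ such that $\sigma_r(\mathcal M;r^\nu)\le\varphi(r)$ for all $r\ge1$, this bound being achieved by orthonormal dictionaries, while*

$$\bar\sigma_R(\mathcal M;R^\theta)\ge\frac{c\,\varphi\big(C(R\ln^2R)^{1/\nu}\big)}{R^{\kappa(\nu)}\ln^2R} \tag{8}$$

*for every $\theta\ge1$ and all $R\ge R_0(\nu,\theta)$. The constants $c,C>0$ depend only on $\nu$.*

*Proof.* See Appendix B.

**Corollary 4.4.** *Let $\nu,\theta\ge1$ and $\alpha,\beta,c>0$.*

1. *If $\sigma_r(\mathcal M;r^\nu)=\mathcal O(r^{-\alpha})$, then $\bar\sigma_R(\mathcal M;R^\theta)=\mathcal O(R^{-\alpha/\nu})$. This implication fails for every exponent larger than $\alpha/\nu+\kappa(\nu)$. In particular, $\alpha/\nu$ is optimal for $\nu\le2$.*
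2. *If $\sigma_r(\mathcal M;r^\nu)=\mathcal O(\exp(-cr^\beta))$, then $\bar\sigma_R(\mathcal M;R^\theta)=\mathcal O(\exp(-c'R^{\beta/\nu}))$ for some $c'>0$. The exponent $\beta/\nu$ is optimal for every $\nu$.*

*Both upper bounds are achieved by the RB method with $R$ snapshots.*

*Proof.* See Appendix B.

**Remark 4.5.** If each dictionary vector combines at most $S$ snapshots, our lower bounds apply with $(R,N)$ replaced by $(RS,NS)$. This covers differences of snapshots and local bases computed from small clusters. On the other hand, projecting a free dictionary on an RB space adds at most the RB error to its error. A good dictionary thus exists in the span of the snapshots, but its vectors may have to combine many of them.

## 5 Conclusion

The greedy algorithm of [2] has a provable advantage over $hp$-refinement on superpositions: it halves the exponent in the number of stored objects. In the worst case no selection of snapshots does better, and the dictionary-based width is in general out of reach of snapshot dictionaries of comparable size. Structured training sets and global recombination of snapshots are two ways around this obstruction.

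Three questions remain open. For $\nu>2$, the optimal exponent in Corollary 4.4(1) is located only between $\alpha/\nu$ and $\alpha/\nu+\kappa(\nu)$. For problem (4), we have not determined the optimal dependence on $R$. Finally, we have not proved the square-root law when the online solver is orthogonal matching pursuit, which need not ensure (2).

## Appendix A. Auxiliary lemmas

Graphs may have loops and parallel edges, which count as cycles. The first lemma is classical.

**Lemma A.1.** *Let a graph have $n$ vertices and $m$ edges, and let $t\ge1$ be an integer.*

1. *If $m>Dn$, some nonempty subgraph has more than $D$ edges at each of its vertices.*
2. *If $m>2n^{1+1/t}$, there is a cycle of length at most $2t$.*
3. *If $m>3n$ and $2^t>n$, some set of at most $4t$ edges has fewer endpoints than edges.*

*Proof.* For part 1, repeatedly delete a vertex with at most $D$ incident edges. This cannot remove all edges.

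For the other parts, take a breadth-first search tree in the subgraph from part 1. Call an edge *extra* if it is outside the tree and has an endpoint of depth less than $t$.

For part 2 use $D=n^{1/t}+1$. If there were no extra edge, every vertex of depth less than $t$ would have more than $n^{1/t}$ children, giving more than $n$ vertices. An extra edge closes a cycle of length at most $2t$.

For part 3 use $D=3$. If there were at most one extra edge, every vertex of depth less than $t$ would have at least two children, contradicting $2^t>n$. Take two extra edges and the tree paths from the root to their endpoints. This graph has at most $4t$ edges and one more edge than vertices. ∎

The next lemma is a form of the bound of Naor and Verstraëte [16], with integer coefficients and parts of unequal sizes. Its pairing and walk-counting steps follow ideas from [10, 12, 16].

**Lemma A.2.** *Let $X,Y,Z$ be finite sets, let $\Pi=\#X\,\#Y\,\#Z$, and assume $\#X,\#Y\le\sqrt\Pi$. Let $t\ge1$ be an integer and put $Q=\Pi^{1/2+1/(2t)}$. Given triples $(x_j,y_j,z_j)\in X\times Y\times Z$ for $j\in J$, with $\#J>\#Z+10\sqrt t\,Q$, there is a nonzero $c\in\mathbb Z^J$ such that $\|c\|_1\le4t$ and the three marginals*

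$$\sum_jc_j\delta_{x_j},\qquad\sum_jc_j\delta_{y_j},\qquad\sum_jc_j\delta_{z_j}$$

*vanish.*

*Proof.* Suppose that no such $c$ exists. Let $e_j$ denote the unit vectors of $\mathbb Z^J$.

Take a maximal family of disjoint pairs $\{j,k\}$ with $(x_j,z_j)=(x_k,z_k)$. Regard each pair as an edge joining $y_j$ and $y_k$. Summing $e_k-e_j$ along an oriented cycle of length at most $2t$ would give an admissible $c$. By Lemma A.1(2), there are at most $2Q$ pairs. Remove their indices, and repeat with $X$ and $Y$ exchanged. There remain $n\ge\#J-8Q$ indices, on which both $j\mapsto(x_j,z_j)$ and $j\mapsto(y_j,z_j)$ are injective.

Define a graph on $X\times Y$. For each pair of distinct remaining indices with $z_j=z_k$, join $(x_j,y_k)$ to $(x_k,y_j)$ by an edge of colour $z_j$. By injectivity, there are no loops and the edges at a vertex have distinct colours. By the Cauchy–Schwarz inequality, there are at least $\frac12n(n/\#Z-1)$ edges.

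Suppose that there are more than $2t\,\Pi^{1/t}\,\#X\,\#Y$ edges. By Lemma A.1(1), some vertex $(x,y)$ is the origin of more than

$$(2t\,\Pi^{1/t}-t)^t\ge t^t\,\Pi$$

walks of length $t$ with distinct colours. Associate $e_k-e_j$ with a step from $(x_j,y_k)$ to $(x_k,y_j)$, and associate with a walk the sum over its steps. For a walk ending at $(x',y')$, this sum has $\ell_1$-norm $2t$ and marginals $\delta_{x'}-\delta_x$, $\delta_y-\delta_{y'}$ and $0$.

Two such walks with the same end have the same sum, since otherwise the difference would be an admissible $c$. The sum determines the set of colours, and the sequence of colours determines the walk. Hence there are at most $t!\,\#X\,\#Y\le t^t\,\Pi$ such walks, a contradiction.

We conclude that $n(n-\#Z)\le4tQ^2$. Therefore $\#J\le\#Z+(2\sqrt t+8)Q$, contrary to the assumption. ∎

The last lemma uses an argument in the spirit of the small-ball method [14].

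**Lemma A.3.** *There is an absolute constant $C_0$ with the following property. If $\lambda=\ln n\ge1$ and $C_0\lambda\le\rho\le K$, then some $B\in\{0,\pm1\}^{K\times n}$ has at most $2\rho$ nonzero entries per column and satisfies*

$$\sqrt\rho\,\|c\|_\infty\le C_0\Big(1+\frac{\sqrt{\lambda K}}\rho\Big)\|Bc\|_2$$

*for all $c\in\mathbb R^n$ with at most $K/(C_0\lambda)$ nonzero entries.*

*Proof.* Let the entries of $B$ be independent, symmetric, and nonzero with probability $q=\rho/K$. Denote the columns by $b_j$. For an absolute constant $C_1$ and all large enough $C_0$, each of the following has probability at least $3/4$:

- (a) $\rho/2\le\|b_j\|_2^2\le2\rho$ for all $j$.
- (b) $|\langle b_j,b_k\rangle|\le C_1(\lambda+\rho\sqrt{\lambda/K})$ for all $j\ne k$.
- (c) $\sup_{\|c\|_1\le1}\big|\|Bc\|_1-\mathbb E\|Bc\|_1\big|\le C_1\sqrt{\rho\lambda}$.

Indeed, (a) and (b) follow from Bernstein's inequality and a union bound, the variance in (b) being $\rho^2/K$. By symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12], the expected supremum in (c) is at most $4\,\mathbb E\|B^{\mathrm T}\xi\|_\infty$, where $\xi$ is an independent vector of random signs. Each entry of $B^{\mathrm T}\xi$ is a sum of independent centred variables bounded by $1$, with total variance $\rho$. This expectation is therefore $\mathcal O(\sqrt{\rho\lambda}+\lambda)=\mathcal O(\sqrt{\rho\lambda})$, and Markov's inequality gives (c).

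Let $c$ have $m\le K/(C_0\lambda)$ nonzero entries. Let $\chi_j$ be independent Bernoulli variables of mean $q$, indexed by the support of $c$. The Khintchine, Cauchy–Schwarz and Jensen inequalities give, with $0/0=0$,

$$\mathbb E\|Bc\|_1\ge\frac K{\sqrt2}\,\mathbb E\Big(\sum_j\chi_jc_j^2\Big)^{1/2}\ge\frac K{\sqrt2}\sum_j|c_j|\,\mathbb E\frac{\chi_j}{(\sum_k\chi_k)^{1/2}}\ge\frac{\rho\,\|c\|_1}{\sqrt{2(1+mq)}}.$$

Since $1+mq\le2\rho/(C_0\lambda)$, this is at least $\frac12\sqrt{C_0\rho\lambda}\,\|c\|_1$.

Fix $B$ satisfying (a)–(c). If $\sqrt{C_0}\ge2(C_1+1)$, then (c) yields

$$\sqrt{\rho\lambda}\,\|c\|_1\le\|Bc\|_1\le\sqrt K\,\|Bc\|_2.$$

By (a) and (b), for every $j$,

$$\frac\rho2|c_j|\le|\langle b_j,Bc\rangle|+C_1\big(\lambda+\rho\sqrt{\lambda/K}\big)\|c\|_1\le\Big((\sqrt2+C_1)\sqrt\rho+C_1\sqrt{\lambda K/\rho}\Big)\|Bc\|_2.$$

Dividing by $\sqrt\rho/2$ proves the lemma. ∎

## Appendix B. Proofs of propositions

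**Proof of Proposition 3.1.** Let $\delta>d_r(\mathcal M;M)$ and $n=R+1$. Among $u_1,\dots,u_{RM+1}$, some $n$ vectors are within $\delta$ of one subspace of dimension at most $r$. By (2), each is at distance at least $\gamma E_{RM}$ from the span of the earlier ones in this group. Their Gram determinant is thus at least $(\gamma E_{RM})^{2n}$.

The $r$ largest eigenvalues of the Gram matrix have sum at most $n$, and the others have sum at most $n\delta^2$. By the arithmetic-geometric mean inequality,

$$(\gamma E_{RM})^{2n}\le\Big(\frac nr\Big)^r\Big(\frac{n\delta^2}{n-r}\Big)^{n-r}\le2^n\delta^{2(n-r)}.$$

Let $\delta$ decrease to $d_r(\mathcal M;M)$. ∎

**Proof of Proposition 3.2.** Let $s$ be the first index with $M_1\cdots M_s\ge\sqrt\Pi$. Put $X=\prod_{i<s}X_i$, $Y=\prod_{i>s}X_i$ and $Z=X_s$, an empty product being a singleton. Then $\#X,\#Y\le\sqrt\Pi$.

Label each of $u_1,\dots,u_{N+1}$ by an element of $X\times Y\times Z$ whose $l$ entries have a sum within $\varepsilon$ of it. Take $c$ from Lemma A.2. The marginals of $c$ vanish, so the approximating sums cancel and

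$$\Big\|\sum_jc_ju_j\Big\|_U\le4t\varepsilon.$$

Let $j$ be the largest index with $c_j\ne0$. Then $|c_j|\ge1$, and fewer than $4t\le R$ other indices occur. Hence

$$\gamma E_N\le\gamma E_{j-1}\le\operatorname{dist}_R(u_j,\mathcal D_{j-1})\le4t\varepsilon.\qquad∎$$

**Proof of Corollary 3.3.** Put $t=\lceil2\log_2N\rceil$ and $\varepsilon=(16\sqrt t\,a^l/N)^{1/p}$. We may assume $\varepsilon\le1$, since the finitely many other values of $N$ are absorbed in $C$. Let $X_i$ be the centres of the covering of the $i$-th component.

Both $\max_iM_i$ and $\sqrt\Pi$ are at most $a^l\varepsilon^{-p}=N/(16\sqrt t)$. In particular $\Pi^{1/(2t)}\le\sqrt2$, so (3) holds. Proposition 3.2 gives $E_N\le4tl\varepsilon/\gamma$. ∎

In the next three proofs we use, for $y\in[1,2]$ and $0<h\le1$, the functional

$$\Lambda_y(f)=\frac1h\Big(\int_{y-h}^yf-\int_y^{y+h}f\Big).$$

It vanishes on constants and satisfies

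$$\Lambda_y(\mathbf 1_{(0,x)})=\max\Big\{0,1-\frac{|x-y|}h\Big\},\qquad|\Lambda_y(f)|\le\sqrt{\frac2h}\,\|f\|_{L^2(y-h,y+h)}. \tag{9}$$

**Proof of Proposition 3.4.** We have $\|\mathbf 1_{(0,x)}-\mathbf 1_{(0,y)}\|_{L^2}=|x-y|^{1/2}$. In each component, place fronts at the midpoints of $m=\lfloor N/l\rfloor$ equal subintervals of $[1,2]$. The error with $l$ terms is at most $\sqrt{l/(2m)}\le l/\sqrt N$, which is part 1. Part 2 is Corollary 3.3 with $p_i=2$ and $p=l$.

For part 3, put $m=\lceil2RM^{1/l}\rceil\le3RM^{1/l}$, $G=\{1+k/m:1\le k\le m\}$ and $h=1/(2m)$. By (9), the map $v\mapsto(\Lambda_y(v_i))_{y\in G}$ has norm at most $2\sqrt m$. For $\mu\in G^l$ it sends $u(\mu)$ to the unit vector indexed by $\mu_i$.

Among $2R$ orthonormal vectors, one is at distance at least $2^{-1/2}$ from any given subspace of dimension at most $R$. Hence the points of $G^l$ whose solutions are at distance less than $(8m)^{-1/2}$ from one such subspace take fewer than $2R$ values in each coordinate. A library of $M$ subspaces serves fewer than $M(2R)^l\le m^l$ points in this way. Thus $d_R(\mathcal M;M)\ge(8m)^{-1/2}$. ∎

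**Proof of Proposition 3.5.** We adapt the $\ell_1$ argument for expanders from [3]. Put

$$\eta=\frac1{\ln(40N)},\qquad x_m=\frac1{40}\Big(\frac mN\Big)^{2/l},\qquad s_m=\frac{x_m}m\qquad(1\le m\le N).$$

The numbers $s_m$ decrease, and $x_m^{-\eta}\le\mathrm e$.

For a set $S$ of $m$ indices and each coordinate $i$, sort the values $\mu_i^j$, $j\in S$. Let $g(S)$ count, over all coordinates, the gaps between consecutive values that are shorter than $s_m$. Any $f$ prescribed gaps in one coordinate have joint density at most $m!/(m-f)!\le m^f$, and the coordinates are independent. Hence $\mathbb P(g(S)\ge f)\le2^{lm}x_m^f$.

The probability that some $S$ has $g(S)>(l/2-\eta)\#S$ is therefore at most

$$\sum_{m=2}^N\Big(\frac{\mathrm eN}m\,2^l\,x_m^{l/2-\eta}\Big)^m\le\sum_{m\ge2}\big(\mathrm e^2\,10^{-l/2}\big)^m\le\sum_{m\ge2}4^{-m}=\frac1{12}.$$

Assume that there is no such $S$.

The constant in (5) decreases with $n$, so we may suppose that $c$ has exactly $n$ nonzero entries. Renumber so that $|c_1|\ge\dots\ge|c_n|>0$, and set $h=s_n/2$. For $j\le n$, call $(j,i)$ *crowded* if $|\mu_i^j-\mu_i^k|<2h$ for some $k<j$, and *free* otherwise.

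For $m\le n$, split the sorted values $\mu_i^1,\dots,\mu_i^m$ into clusters at the gaps of length at least $2h$. The smallest index in each cluster is free. Since $2h\le s_m$, the number of crowded pairs with $j\le m$ is at most $g(\{1,\dots,m\})\le(l/2-\eta)m$. Summation by parts gives

$$\sum_{(j,i)\text{ crowded}}|c_j|\le\Big(\frac l2-\eta\Big)\|c\|_1,\qquad\sum_{(j,i)\text{ free}}|c_j|\ge\Big(\frac l2+\eta\Big)\|c\|_1.$$

Let $v=\sum_jc_ju(\mu^j)$. In each coordinate, the open intervals of radius $h$ around the free values are disjoint. Each contains exactly one free value, and each crowded value lies in at most one of them. There are at most $nl$ free pairs, so (9) and the Cauchy–Schwarz inequality give

$$2\eta\|c\|_1\le\sum_{(j,i)\text{ free}}|\Lambda_{\mu_i^j}(v_i)|\le\sqrt{\frac{2nl}h}\,\|v\|_U.$$

Substituting $h$ yields (5). Since $\Lambda_y$ vanishes on constants, (5) remains true when constants are added to the components of $v$. ∎

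**Proof of Corollary 3.6.** For each $k\ge1$ choose $2^k$ points for which the event in the preceding proof holds. Let $\psi_k$ be the increasing affine map from $(0,3)$ onto $(1+\frac1{k+1},1+\frac1k)$. Apply it to every coordinate of these points, and call the resulting set $\mathcal P_k$. The set $\mathcal P=\{(1,\dots,1)\}\cup\bigcup_k\mathcal P_k$ is compact.

The map $v\mapsto v\circ\psi_k$ has norm at most $\sqrt{3k(k+1)}$ on $U$. It sends the snapshots of $\mathcal P_k$ to those of the original points, and all other snapshots to constants.

Choose $k$ with $N<2^k\le2N$. A dictionary of $N$ snapshots omits a snapshot of $\mathcal P_k$. Its error on that snapshot is at least $(3k(k+1))^{-1/2}$ times the quantity (6) with $2^k$ in place of $N$. This gives the claim. ∎

**Proof of Proposition 4.1.** Put

$$g=\Big\lfloor\frac R{4r^2t}\Big\rfloor,\qquad L=4rtg\le\frac Rr,\qquad G=\Big\lceil\frac Kg\Big\rceil\le\frac{16r^2tK}R,\qquad N_0=4KG^{r-2}.$$

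*Step 1: among any $N_0+1$ $r$-sparse vectors in $\mathbb K^K$, some subfamily of size at most $L$ is linearly dependent.* The reduction to graphs is in the spirit of [11].

Split the coordinates into $G$ blocks of size at most $g$. Assign to each vector an $(r-2)$-tuple of blocks outside which it has at most two nonzero entries. More than $4K$ vectors receive the same tuple. Let $T$ be the union of its blocks, so that $\#T\le(r-2)g$.

Represent each of these vectors by an edge on $\{1,\dots,K\}$ whose endpoints contain its support outside $T$. By Lemma A.1(3), some family of at most $4t$ of them has a nontrivial linear combination that vanishes outside $T$. Remove this family and repeat, until $(r-2)g+1$ disjoint families are found. This is possible because at most $L\le K$ vectors are removed. The resulting combinations are dependent in $\mathbb K^T$. As the families are disjoint, this gives a nontrivial relation among at most $L$ of the original vectors.

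*Step 2: selection of a subfamily.* We use a sampling argument of Clarkson type [7]. Say that a family *represents* a vector if the vector is a combination of at most $L$ of its members, with coefficients of modulus at most $1$.

Among any $2N_0$ $r$-sparse vectors, at least $N_0$ are represented by the others. Otherwise Step 1 gives a relation among the unrepresented ones, and division by its largest coefficient gives a contradiction.

Now let $F$ be a finite family of $r$-sparse vectors. If $\#F\ge2N_0$, draw $2N_0$ members in random order without replacement. The last is represented by the others with probability at least $1/2$. Hence some subfamily of size less than $2N_0$ represents at least half of $F$. The same is trivially true if $\#F<2N_0$. Iterating on the unrepresented members, we find that if $\#F<2^{rt}$, then at most $2rtN_0$ members represent all of $F$.

*Step 3: return to $\mathcal M$.* Fix $\delta>0$, a finite $\delta$-net contained in $\mathcal M$, and a dictionary of size $K$ with $r$-term error at most $\varepsilon=\sigma_r(\mathcal M;K)+\delta$. For each $u$ in the net, let $z(u)$ be an $r$-sparse coefficient vector achieving error at most $\varepsilon$.

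Group the $z(u)$ by an $r$-set containing their support. In each group choose a basis of its span, made of members of the group, with maximal volume. By Cramer's rule, every member has coordinates of modulus at most $1$ in this basis. Together these bases have at most $r\binom Kr\le K^r<2^{rt}$ members, so Step 2 applies to them.

We obtain at most $2rtN_0\le N$ snapshots $u_j$ such that every $z(u)$ equals $\sum_jc_jz(u_j)$, with at most $rL\le R$ terms and $\|c\|_1\le R$. Then $\|u-\sum_jc_ju_j\|_U\le(R+1)\varepsilon$. Thus $\bar\sigma_R(\mathcal M;N)\le(R+1)\varepsilon+\delta$, and we let $\delta\to0$. ∎

**Proof of Proposition 4.2.** We use a random expander, as in [19]. Let $n=\lfloor\frac K{15}(K/R)^{r-2}\rfloor$, which we may assume to be positive. Form $n$ supports independently, each from $r$ independent uniform draws in $\{1,\dots,K\}$. The probability that, for some $1\le v\le R$, some $v+1$ supports lie in a set of size $v$ is at most

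$$\sum_{v=1}^R\binom Kv\binom n{v+1}\Big(\frac vK\Big)^{r(v+1)}\le\sum_{v=1}^R\Big(\frac{\mathrm e^2n}K\Big(\frac vK\Big)^{r-2}\Big)^{v+1}<\sum_{v\ge1}2^{-v-1}<1.$$

Fix supports for which this does not happen. By Hall's theorem, any family of at most $R+1$ of them has distinct representatives.

Fill the supports with algebraically independent real numbers, and let $\mathcal M$ consist of the resulting $n$ vectors. Any family of at most $R+1$ of them has a nonzero minor of full order and is thus independent. The coordinate basis gives $\sigma_r(\mathcal M;K)=0$. A dictionary of fewer than $n$ snapshots omits one vector, which is not in the span of any $R$ others. ∎

**Proof of Proposition 4.3.** Put $\rho_k=2^{k-1}$, $K_k=\lfloor2^{k\nu-1}\rfloor$, $n_k=2^{k^2}$ and $\lambda_k=\ln n_k$. Lemma A.3 applies to these values for all $k\ge k_0$. Multiply the columns of the $k$-th matrix by $\varphi(2^k)/\sqrt{2\rho_k}$, and place them in a separate block of $K_k$ coordinates of $\ell_2$. The resulting set $\mathcal M_k$ consists of $2^k$-sparse vectors of norm at most $\varphi(2^k)$. Hence $\mathcal M=\{0\}\cup\bigcup_{k\ge k_0}\mathcal M_k$ is compact.

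Let $2^k\le r<2^{k+1}$. The blocks with index at most $k$ have at most $2^{k\nu}\le r^\nu$ coordinates in total. The corresponding unit vectors reproduce the snapshots in these blocks with $r$ terms. All other snapshots have norm at most $\varphi(2^{k+1})\le\varphi(r)$. This proves the bound for $\sigma_r$.

For large $R$, let $k\ge k_0$ be the first index with $R+1\le K_k/(C_0\lambda_k)$. Then $k\asymp\ln R$ and $K_k\asymp2^{k\nu}\asymp R\ln^2R$, with constants depending on $\nu$. By Lemma A.3 the $n_k$ columns are distinct, and $n_k>R^\theta$ for large $R$. A dictionary of at most $R^\theta$ snapshots therefore omits an element of $\mathcal M_k$.

Take any $R$-term approximation of this element, project the error on the $k$-th block, and take its real part. By Lemma A.3, the norm of the error is at least

$$\frac{\varphi(2^k)}{\sqrt2\,C_0\,(1+\sqrt{\lambda_kK_k}/\rho_k)}.$$

Finally, $2^k\le C(R\ln^2R)^{1/\nu}$ and $\sqrt{\lambda_kK_k}/\rho_k\le CR^{1/2-1/\nu}\ln^2R$. This gives (8). ∎

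**Proof of Corollary 4.4.** We have $d_R(\mathcal M)\le\sigma_r(\mathcal M;r^\nu)$ for $r=\lfloor R^{1/\nu}\rfloor$. By [8, Corollary 3.3], the greedy RB error in a Hilbert space is $\mathcal O(R^{-s})$ if $d_R=\mathcal O(R^{-s})$. It is $\mathcal O(\exp(-c_2R^s))$ for some $c_2>0$ if $d_R=\mathcal O(\exp(-c_1R^s))$. This proves the upper bounds. The optimality statements follow from (8) with $\varphi(r)=r^{-\alpha}$ and $\varphi(r)=\exp(-cr^\beta)$. ∎
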